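\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem{Cor}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\WIKS}{\mathrm{WIKS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}

\title{Posterior versus plug-in distances: a large-sample dichotomy for two-sample tests and a noise-sensitivity theorem for convex functions of Gaussian vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distance between two populations can be turned into a test by plugging in the empirical measures, or by averaging over a posterior distribution, as the WIKS index does. We compare the two approaches for Dirichlet process priors and any distance generated by a countable, bounded Donsker class. The comparison is made in the Gaussian limit of large samples under local alternatives, with constants that depend on neither the distance nor the dimension. Along any sequence of such problems, suppose that some test using a bounded multiple of the data has vanishing errors wherever the plug-in test of level $\alpha\le1/2$ has nontrivial power. We prove that WIKS then does the same, with twice the data and a weight concentrated at the plug-in critical value. This happens exactly when the Hessian of the plug-in power function at the null tends to zero in Hilbert--Schmidt norm. The proof rests on a basis-free Benjamini--Kalai--Schramm theorem: a square-integrable convex function of a Gaussian vector is noise sensitive if and only if it is asymptotically uncorrelated with all polynomials of degree at most two. As a by-product, we obtain a necessary and sufficient condition for superconcentration of Gaussian maxima.

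\medskip
\noindent\textbf{Keywords:} Bayesian nonparametrics, Two-sample problem, Noise sensitivity, Superconcentration.
\end{abstract}

\section{Introduction}

Many two-sample tests reject when a distance between the two empirical measures is large. The Kolmogorov--Smirnov test is the oldest of these \emph{plug-in} tests. A Bayesian can instead use the posterior distribution of the same distance. This is the idea behind the WIKS index of \citet{CIS}, which was more powerful than the Kolmogorov--Smirnov test in all of their simulations. \citet{AMZ} report a similar finding for a related procedure. \citet{CIS} end by asking how the performance of the index depends on the metric and on the weight function, and what happens in high dimension.

Plug-in tests can be very wasteful in high dimension. The largest of many coordinatewise differences, for instance, misses dense alternatives that other tests detect easily \citep{DJ,ACP}. The usual remedy is a new statistic designed for the problem at hand. Averaging a test over external randomness and then recalibrating it can also raise its power \citep{GS}. We know of no result that says, for a general distance, when such averaging helps.

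In this article we answer that question for posterior averaging, in the Gaussian limit of large samples. The answer depends on one number $\kappa$, the Hilbert--Schmidt norm of the Hessian of the plug-in power function at the null. If $\kappa$ is small, a WIKS test with twice the data has nearly no errors at \emph{every} alternative where the plug-in power exceeds the level appreciably. If $\kappa$ is not small, no test with a bounded multiple of the data has this property. The distance need not have any product structure or symmetry.

The main step is a theorem about convex functions. \citet{BKS} proved that a monotone Boolean function is noise sensitive exactly when its Fourier weight on the first level vanishes, and \citet{KK} made this quantitative. The Gaussian version of \citet{KMS}, like the variance bound of \citet{Tal}, requires small $L^1$ norms of the partial derivatives in a chosen basis. A general distance provides no such basis. \citet{DNS} developed an analogy between monotone Boolean functions and symmetric convex sets, in which the second Hermite level replaces the first Fourier level. We prove the Benjamini--Kalai--Schramm theorem that this analogy calls for, for convex functions and for symmetric convex sets. To our knowledge it is new even in its qualitative form.

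Section \ref{sec:index} describes the statistics and their limits. Section \ref{sec:noise} states the noise-sensitivity theorems, and Section \ref{sec:power} uses them to compare the tests. Section \ref{sec:multi} gives multivariate examples, Section \ref{sec:app} treats superconcentration, and Section \ref{sec:concl} concludes. The proofs are collected in Appendix \ref{sec:proofs}. Throughout, $C$ and $c$ are positive universal constants that may change from line to line. For matrices and tensors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Hilbert--Schmidt norm and inner product.

\section{The WIKS index and its Gaussian limit}\label{sec:index}

We observe independent samples of sizes $n$ and $m$ from distributions $P_1$ and $P_2$ on a Polish space, with empirical measures $\widehat P_1$ and $\widehat P_2$. For a class $\mathcal F$ of measurable functions, let
\[
d(P_1,P_2)=\sup_{f\in\mathcal F}\Big|\int f\,dP_1-\int f\,dP_2\Big|.
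\]
The plug-in statistic is $d(\widehat P_1,\widehat P_2)$.

\begin{Def}
For a distribution function $W$ on $[0,\infty)$, called the weight, $\WIKS$ is the posterior expectation of $W(d(P_1,P_2))$.
\end{Def}

\citet{CIS} take $W$ to have a density. As $W$ concentrates at a point, the index becomes the posterior probability that the distance exceeds that point. We put $r=\sqrt{nm/(n+m)}$ and make the following assumptions.

\begin{Assumption}\label{a1}
The priors on $P_1$ and $P_2$ are independent Dirichlet processes with fixed parameters.
\end{Assumption}

\begin{Assumption}\label{a2}
The class $\mathcal F$ is countable, uniformly bounded and Donsker for a distribution $P$. Some member of $\mathcal F$ has positive variance under $P$.
\end{Assumption}

\begin{Assumption}\label{a3}
The sample sizes tend to infinity with $m/(n+m)$ converging in $(0,1)$. The true populations have $P$-densities $1+rh/n$ and $1-rh/m$, where $h$ is bounded and $\int h\,dP=0$.
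\end{Assumption}

Assumption \ref{a2} covers the Kolmogorov metric in any dimension, the half-space metric, and any norm of the difference of the means of finitely many bounded features.

Let $(e_i)$ be an orthonormal basis of the centered functions in $L^2(P)$, and let $\theta\in\ell^2$ be the coordinates of $h$. Define the seminorm
\[
N(z)=\limsup_{k\to\infty}\ \sup_{f\in\mathcal F}\Big|\sum_{i\le k}z_i\int fe_i\,dP\Big|.
\]
Let $Z$ and $Z'$ be independent sequences of independent standard normal variables. Then $N(Z)$ is the supremum norm of the $P$-Brownian bridge on $\mathcal F$, and its distribution is continuous.

\begin{Prop}\label{prop:limit}
Let $X=\theta+Z$. Under Assumptions \ref{a1}--\ref{a3}, the following limits hold in distribution.
\begin{enumerate}[(a)]
\item $r\,d(\widehat P_1,\widehat P_2)\to N(X)$.
\item If $W$ is fixed, with a bounded density $w$ that is continuous and positive at $0$, then
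\[
r\,\WIKS/w(0)\to\Psi(X),\qquad \Psi(x):=\E N(x+Z').
\]
\item If $W=W_{n,m}$ and $W_{n,m}(\cdot/r)$ converges weakly to the point mass at some $t>0$, then
\[
\WIKS\to I_t(X),\qquad I_t(x):=\PP\big(N(x+Z')>t\big).
\]
\end{enumerate}
\end{Prop}

This is a routine consequence of the Bernstein--von Mises theorem for the Dirichlet process. Since $\E\Psi(Z)=\sqrt2\,\E N(Z)$, the null limits in (a) and (b) differ. The plug-in quantiles proposed in Corollary 1 of \citet{CIS} therefore do not calibrate the index, and we do not use them.

All comparisons below are made in the limit experiment, where one observes $X=\theta+Z$ and tests $\theta=0$. Multiplying both sample sizes by $\lambda$, with the same populations, replaces $\theta$ by $\sqrt\lambda\,\theta$.

\section{Noise sensitivity of convex functions}\label{sec:noise}

In this section $Z$ and $Z'$ are standard normal in $\R^k$. For $0\le\rho\le1$ let
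\[
Z_\rho=\rho Z+\sqrt{1-\rho^2}\,Z',\qquad U_\rho f(z)=\E f\big(\rho z+\sqrt{1-\rho^2}\,Z'\big).
\]
Let $V_q(f)$ be the variance of the degree-$q$ part of the Hermite expansion of $f$. Then $V_q(U_\rho f)=\rho^{2q}V_q(f)$ and
\[
\Cov\big(f(Z),f(Z_\rho)\big)=\sum_{q\ge1}\rho^qV_q(f),\qquad \E|\nabla f(Z)|^2=\sum_{q\ge1}qV_q(f).
\]
The first two terms are $V_1(f)=|\E[f(Z)Z]|^2$ and $V_2(f)=\frac12\|\E[f(Z)(ZZ^\top-I)]\|^2$. Put
\[
R(f)^2=\frac{V_1(f)+V_2(f)}{\Var f(Z)}.
\]
Thus $R(f)$ is the largest correlation of $f(Z)$ with a polynomial of degree at most two. A sequence of functions is \emph{noise sensitive} if $\Corr(f(Z),f(Z_\rho))\to0$ for each $\rho<1$.

\begin{thm}\label{thm:convex}
For every $k$, every nonconstant convex $f:\R^k\to\R$ with $\E f(Z)^2<\infty$, and every $\rho\in[0,1)$,
\begin{equation}\label{eq:bks}
\rho^2R(f)^2\ \le\ \Corr\big(f(Z),f(Z_\rho)\big)\ \le\ R(f)^{c(1-\rho)}.
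\end{equation}
Moreover,
\begin{equation}\label{eq:fs}
\E|\nabla f(Z)|^2\ \ge\ c\,\Var f(Z)\,\log\frac1{R(f)}.
\end{equation}
\end{thm}

In words, if a convex function has little variance on the first two Hermite levels, then it has little on all levels up to order $\log(1/R(f))$. Inequality \eqref{eq:fs} has the form of the inequality of \citet{FS}, with $V_1+V_2$ in place of the sum of squared influences. The function $\max_{i\le k}|z_i|$ shows that its logarithm has the right order.

Acceptance regions of tests require a version for indicators.

\begin{thm}\label{thm:sets}
Let $u:\R^k\to[0,1]$ be even and log-concave, for instance the indicator of a symmetric convex set, and suppose that $\E u(Z)\ge1/2$. Then
\[
\sum_{q\ge1}2^{-q}V_q(u)\le C\,\big\|\E[u(Z)(I-ZZ^\top)]\big\|^{c}.
\]
\end{thm}

Both theorems apply to the functions $N$ and $1\{N\le t\}$ of Section \ref{sec:index}, even with infinitely many coordinates. Indeed, their conditional expectations given the first $k$ coordinates are even, and are convex and log-concave respectively. Each $V_q$ increases to its limit as $k\to\infty$.

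\section{Power function study}\label{sec:power}

\subsection*{Concentrated weights}

Fix $\alpha\in(0,1/2]$ and let $t_\alpha$ satisfy $\PP(N(Z)>t_\alpha)=\alpha$. The plug-in test is $\phi=1\{N>t_\alpha\}$, with power $\pi(\theta)=\E\phi(\theta+Z)\ge\alpha$. Define
\[
\Gamma=\nabla^2\pi(0)=\E[\phi(Z)(ZZ^\top-I)],\qquad\kappa=\|\Gamma\|.
\]
This Hessian is a classical summary of local power \citep{MS,Jan}. It is positive semidefinite, and $\kappa^2=2V_2(\phi)\le1/2$.

\begin{Def}
The residual risk of a test $\psi$ that uses $\lambda$ times as much data as the plug-in test is
\[
\mathcal E_\lambda(\psi)=\max\Big\{\E\psi(Z),\ \sup_{\theta\in\ell^2}\big(\pi(\theta)-\alpha\big)\big(1-\E\psi(\sqrt\lambda\,\theta+Z)\big)\Big\}.
\]
\end{Def}

The residual risk tends to zero exactly when the level of $\psi$ tends to $0$ and, for each $\Delta>0$, its power tends to $1$ uniformly over the alternatives at which the plug-in test has power at least $\alpha+\Delta$.

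\begin{thm}\label{thm:main}
For every $\mathcal F$ and $P$ satisfying Assumption \ref{a2} and every $\alpha\in(0,1/2]$, the following hold in the limit experiment.
\begin{enumerate}[(a)]
\item There is a threshold $s^*$ such that the WIKS test $\psi^*=1\{I_{\sqrt2\,t_\alpha}>s^*\}$ satisfies
\[
\mathcal E_2(\psi^*)\le C\kappa^c.
\]
\item For every $\lambda\ge1$, every test $\psi$ satisfies
\[
\mathcal E_\lambda(\psi)\ge\frac{\kappa^4}{1280\,\lambda^2}.
\]
\end{enumerate}
\end{thm}

The test $\psi^*$ has a simple description. In the original units the plug-in test rejects when the empirical distance exceeds $t_\alpha/r$. The test $\psi^*$ uses the posterior probability, given twice the data, that the population distance exceeds this same value. Its threshold does not depend on the alternative.

\begin{Cor}[Dichotomy]\label{cor:dich}
Fix $\alpha\in(0,1/2]$. Along any sequence of limit experiments satisfying Assumption \ref{a2}, the following are equivalent:
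\begin{enumerate}[(i)]
\item for some fixed $\lambda\ge1$ there are tests $\psi$ with $\mathcal E_\lambda(\psi)\to0$;
\item the WIKS tests satisfy $\mathcal E_2(\psi^*)\to0$;
\item $\kappa\to0$;
\item the plug-in tests $\phi$ are noise sensitive.
\end{enumerate}
\end{Cor}

In words, if any procedure can turn all the nontrivial power of a plug-in test into near certainty, then the posterior distribution of the same distance does so. By (iv), this happens precisely when replacing a small fixed fraction of the observations makes the plug-in decision nearly independent of the original one.

\subsection*{Fixed weights}

Fixed weights, such as the Beta$(1,4)$ weight used by \citet{CIS}, lead to the statistic $\Psi$. For an even statistic $S$, define the efficacy in the direction $\theta$ by
\[
\mathrm{eff}_\theta(S)=\lim_{\lambda\downarrow0}\frac{\E S(\sqrt\lambda\,\theta+Z)-\E S(Z)}{\lambda\sqrt{\Var S(Z)}}.
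\]
This is the standardized shift of the mean per unit of sample size.

\begin{thm}\label{thm:eff}
Under Assumption \ref{a2} there is a number $e>1$ such that $\mathrm{eff}_\theta(\Psi)=e\cdot\mathrm{eff}_\theta(N)$ for every $\theta\in\ell^2$. With $R=R(N)$,
\[
\max\Big\{\frac2{\sqrt{1+3R^2}},\ \frac1{2R^{c}}\Big\}\ \le\ e\ \le\ \frac1R.
\]
\end{thm}

Posterior averaging therefore increases the efficacy for every distance, by a factor that is the same in all directions. The factor diverges if and only if $R(N)\to0$. This agrees with the simulations mentioned in the Introduction. Efficacy involves only two moments, however, so Theorem \ref{thm:eff} does not say that one power function dominates the other.

\section{Multivariate examples}\label{sec:multi}

\subsection*{The largest marginal distance}

Let $d$ be the largest of the Kolmogorov distances between the $p$ marginals, and let the coordinates be independent, identically distributed and nondegenerate under $P$. Each coordinate rejects with probability $a$, where $(1-a)^p=1-\alpha$, so that $a\le1/p$. The matrix $\Gamma$ has $p$ diagonal blocks, each of norm at most $5a^{3/4}$ by fact (F2) of the Appendix. Hence $\kappa\le5p^{-1/4}$, and $\mathcal E_2(\psi^*)\le Cp^{-2c_0}$ for a universal $c_0>0$.

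For binary coordinates, $N$ is a multiple of $\max_{i\le p}|z_i|$. Take $\theta_1=\dots=\theta_p=\epsilon$ with $\epsilon^2\log p\to0$. The rejection probability of each coordinate is then multiplied by $1+(1+o(1))\epsilon^2\log p$, so $\pi(\theta)-\alpha$ has order $\epsilon^2\log p$. For $\epsilon^2=p^{-c_0}$ both errors of the WIKS test tend to zero. The plug-in power tends to $\alpha$, and still does so with $o(p^{c_0}/\log p)$ times as much data. The doubling in Theorem \ref{thm:main} is thus compatible with a polynomial saving in sample size.

\subsection*{Invariant distances}

Suppose that $N$ is a norm on $\R^k$ that is invariant under an irreducible group of orthogonal maps. Then $\Gamma$ is a multiple of the identity. Its trace is the derivative of $\PP(sN(Z)>t_\alpha)$ at $s=1$. If $g$ is the null density of $N(Z)$, it follows that
\[
\kappa=t_\alpha\,g(t_\alpha)/\sqrt k.
\]
For these distances, the null distribution alone decides on which side of Corollary \ref{cor:dich} the problem lies.

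\section{Application to superconcentration}\label{sec:app}

A sequence of functions is \emph{superconcentrated} if $\Var f(Z)=o(\E|\nabla f(Z)|^2)$. For maxima of Gaussian fields, \citet{Cha} showed that this property is equivalent to chaos of the maximizer. Such maxima are convex functions of $Z$.

\begin{Cor}\label{cor:super}
\begin{enumerate}[(a)]
\item A sequence of convex functions with $0<\E|\nabla f(Z)|^2<\infty$ is superconcentrated if and only if
\[
|\E\nabla f(Z)|^2+\big\|\E[\nabla f(Z)Z^\top]\big\|^2=o\big(\E|\nabla f(Z)|^2\big).
\]
\item Let $N$ be a norm on $\R^k$, $k\ge2$, such that $\E[\nabla N(Z)Z^\top]$ is a multiple of the identity. Then
\[
\Var N(Z)\le C\,\frac{(\E N(Z))^2}{\log^2k}.
\]
\end{enumerate}
\end{Cor}

The condition in (b) holds when the identity minimizes $\E N(AZ)$ among matrices of determinant one, so every norm satisfies it after a linear change of variables \citep[see][]{GM}. The maximum norm attains the bound up to a constant. \citet{Tik} obtained concentration at this scale for unconditional norms in the closely related $\ell$-position. \citet{PV} obtained it for every norm in a specially constructed position. Part (b) gives the variance bound for every norm in a classical position.

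\section{Conclusions}\label{sec:concl}

In the Gaussian limit, posterior averaging acts on a distance as a noise operator. It damps the high Hermite levels, which add to the null variance but not to the curvature of the mean at the null. Convexity ensures that when the second level is negligible, so are all other bounded levels. This is why a single Bayesian procedure works for every distance in Corollary \ref{cor:dich}.

The results have limitations. The sample sizes tend to infinity before the distance or the dimension varies, and we give no rate for a joint limit. The constants are universal but far too weak for numerical use. We do not know the best exponent in \eqref{eq:bks}, nor how much the factor $2$ in Theorem \ref{thm:main} can be reduced.

\begin{thebibliography}{99}\small
\bibitem[Al Labadi et al.(2014)]{AMZ} Al Labadi, L., Masuadi, E. and Zarepour, M. (2014). Two-sample Bayesian nonparametric goodness-of-fit test. arXiv:1411.3427.
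\bibitem[Arias-Castro et al.(2011)]{ACP} Arias-Castro, E., Cand\`es, E. J. and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. \emph{Ann. Statist.} 39.
\bibitem[Benjamini et al.(1999)]{BKS} Benjamini, I., Kalai, G. and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES} 90.
\bibitem[Bogachev(1998)]{Bog} Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.
\bibitem[Borell(1982)]{Bor} Borell, C. (1982). Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180.
\bibitem[Brascamp and Lieb(1976)]{BL} Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.
\bibitem[Ceregatti et al.(2018)]{CIS} Ceregatti, R. de C., Izbicki, R. and Salasar, L. E. B. (2018). WIKS: A general Bayesian nonparametric index for quantifying differences between two populations. arXiv:1806.08307.
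\bibitem[Chatterjee(2014)]{Cha} Chatterjee, S. (2014). \emph{Superconcentration and Related Topics}. Springer.
\bibitem[De et al.(2022)]{DNS} De, A., Nadimpalli, S. and Servedio, R. A. (2022). Convex influences. \emph{Proc. ITCS}.
\bibitem[Donoho and Jin(2004)]{DJ} Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32.
\bibitem[Eldan and Gross(2022)]{EG} Eldan, R. and Gross, R. (2022). Concentration on the Boolean hypercube via pathwise stochastic analysis. \emph{Invent. Math.} 230.
\bibitem[Falik and Samorodnitsky(2007)]{FS} Falik, D. and Samorodnitsky, A. (2007). Edge-isoperimetric inequalities and influences. \emph{Combin. Probab. Comput.} 16.
\bibitem[Giannopoulos and Milman(2000)]{GM} Giannopoulos, A. and Milman, V. (2000). Extremal problems and isotropic positions of convex bodies. \emph{Israel J. Math.} 117.
\bibitem[Guan(2024)]{Guan} Guan, Q. (2024). A note on Bourgain's slicing problem. arXiv:2412.09075.
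\bibitem[Guo and Shah(2025)]{GS} Guo, F. R. and Shah, R. D. (2025). Rank-transformed subsampling: inference for multiple data splitting and exchangeable $p$-values. \emph{J. R. Stat. Soc. B} 87.
\bibitem[Janssen(1995)]{Jan} Janssen, A. (1995). Principal component decomposition of non-parametric tests. \emph{Probab. Theory Related Fields} 101.
\bibitem[Keller and Kindler(2013)]{KK} Keller, N. and Kindler, G. (2013). Quantitative relation between noise sensitivity and influences. \emph{Combinatorica} 33.
\bibitem[Keller et al.(2014)]{KMS} Keller, N., Mossel, E. and Sen, A. (2014). Geometric influences II: correlation inequalities and noise sensitivity. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50.
\bibitem[Milbrodt and Strasser(1990)]{MS} Milbrodt, H. and Strasser, H. (1990). On the asymptotic power of the two-sided Kolmogorov--Smirnov test. \emph{J. Statist. Plann. Inference} 26.
\bibitem[Oliveira(2010)]{Oli} Oliveira, R. I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. \emph{Electron. Commun. Probab.} 15.
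\bibitem[Paouris and Valettas(2018)]{PV} Paouris, G. and Valettas, P. (2018). Dichotomies, structure, and concentration in normed spaces. \emph{Adv. Math.} 332.
\bibitem[Pr{\ae}stgaard and Wellner(1993)]{PW} Pr{\ae}stgaard, J. and Wellner, J. A. (1993). Exchangeably weighted bootstraps of the general empirical process. \emph{Ann. Probab.} 21.
\bibitem[Ray and van der Vaart(2020)]{RV} Ray, K. and van der Vaart, A. (2020). On the Bernstein--von Mises theorem for the Dirichlet process. arXiv:2008.01130.
\bibitem[Tikhomirov(2018)]{Tik} Tikhomirov, K. (2018). Superconcentration, and randomized Dvoretzky's theorem for spaces with 1-unconditional bases. \emph{J. Funct. Anal.} 274.
\bibitem[Talagrand(1994)]{Tal} Talagrand, M. (1994). On Russo's approximate zero-one law. \emph{Ann. Probab.} 22.
\bibitem[Tropp(2012)]{Tro} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
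\bibitem[van der Vaart and Wellner(1996)]{VW} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

We use the following standard facts. The first three also hold with infinitely many coordinates; see \citet{Bog} for Gaussian measures in that setting.
\begin{itemize}
\item[(F1)] Gaussian averaging preserves log-concavity (Pr\'ekopa). If $g\ge0$ has symmetric convex superlevel sets, then $\E g(\theta+Z)\le\E g(Z)$ (Anderson).
\item[(F2)] If $0\le g\le1$ and $\E g(Z)=a>0$, then
\[
|\E[g(Z)Z]|^2\le2a^2\log(1/a),\qquad\|\E[g(Z)(ZZ^\top-I)]\|\le5a^{3/4}.
\]
The first bound is the level-one inequality. The second follows from H\"older's inequality, because $Z^\top MZ-\tr M$ has $L^4$ norm at most $3\sqrt2\,\|M\|$.
\item[(F3)] If $g\ge0$, $q<0<p<1$ and $\rho^2\le(1-p)/(1-q)$, then $(\E(U_\rho g)^q)^{1/q}\ge(\E g^p)^{1/p}$ \citep{Bor}. In particular, $\E(U_\rho g)^q\le(\E g)^{q/p}$ when $g\le1$.
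\item[(F4)] Under a probability density $e^{-\Phi}$ with $\nabla^2\Phi\succ0$, the variance of $g$ is at most the mean of $\nabla g^\top(\nabla^2\Phi)^{-1}\nabla g$ \citep{BL}.
\item[(F5)] If the $A_l$ are symmetric $k\times k$ matrices with $\sum_lA_l^2\preceq I$, then $\E\tr\exp(\tau\sum_lZ_lA_l)\le ke^{\tau^2/2}$ \citep{Oli,Tro}.
\end{itemize}

We prove Theorem \ref{thm:convex} through a differential inequality along the heat flow, a strategy related to the pathwise arguments of \citet{EG}. Positivity of the Hessian is not enough by itself: the positive semidefinite matrix $zz^\top/k$ has a small mean and is not noise sensitive. The next lemma also uses the full symmetry of the third and fourth derivatives. Sorting the indices of a symmetric tensor by size is a device familiar from stochastic localization \citep[e.g.][]{Guan}.

\begin{Lemma}\label{lem:key}
Let $g:\R^k\to\R$ be smooth and convex, with Gaussian square-integrable derivatives up to order four. Put
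\[
H=\nabla^2g(Z),\qquad\bar H=\E H,\qquad T=\E\nabla^3g(Z),\qquad Q=\E\nabla^4g(Z).
\]
There is a universal $C_0\ge1$ such that, for every $\tau\ge1$,
\begin{equation}\label{eq:key}
\|T\|^2\le\frac9{10}\|\bar H\|\,\|Q\|+C_0\Big(\tau^2\|\bar H\|^2+e^{-\tau^2/2}\,\E\|H\|^2\Big).
\end{equation}
\end{Lemma}

\begin{proof}
The tensors $T$ and $Q$ are symmetric. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E[H_{ij}Z_l]=T_{ijl},\qquad\E[H_{ij}Z_lZ_{l'}]=Q_{ijll'}+\bar H_{ij}1\{l=l'\}.
\end{equation}
By homogeneity we may assume that $\|T\|=1$. For $u\in\R^k$, let $T(u)$ be the symmetric matrix with entries $\sum_lT_{ijl}u_l$. The matrix $S=\sum_lT(u_l)^2$ is the same for every orthonormal basis $(u_l)$, and $u^\top Su=\|T(u)\|^2$. After a rotation, $S=\mathrm{diag}(s_i^2)$ with $s_i\ge0$. Thus $\sum_{j,l}T_{ijl}^2=s_i^2$ and $\sum_is_i^2=1$.

\smallskip
\emph{Step 1: separated scales.}
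Let $\delta=10^{-3}$ and $\eta=\delta^2$. Divide the indices with $s_i>0$ into shells $\{i:\eta^{q+1}<s_i\le\eta^q\}$, $q\ge0$. For some residue class of $q$ modulo $1/\delta$, the sum of $s_i^2$ over the corresponding shells is at most $\delta$. Remove these shells. The nonempty runs of consecutive remaining shells form blocks $I_1,I_2,\dots$, numbered in decreasing order of $s_i$. Let $\sigma_\beta$ and $\varsigma_\beta$ be the largest and smallest $s_i$ in $I_\beta$. With $C_1=\eta^{-1/\delta}$,
\begin{equation}\label{eq:scales}
\sigma_\beta\le C_1\varsigma_\beta,\qquad\sigma_{\beta+1}\le\eta\,\varsigma_\beta,\qquad\sum_\beta|I_\beta|\varsigma_\beta^2\le1.
\end{equation}
Let $\Pi_\beta$ be the coordinate projection onto $I_\beta$, and put
\[
\mu=\sum_\beta\sum_{i,j\in I_\beta}\sum_lT_{ijl}^2.
\]

\smallskip
\emph{Step 2: two indices in the same block.}
Let $L_\beta=\Pi_\beta T(Z)\Pi_\beta$, regarded as a matrix on $\R^{I_\beta}$. By \eqref{eq:ibp}, $\mu=\sum_\beta\E\langle H,L_\beta\rangle$. Also $\E L_\beta^2\preceq\Pi_\beta S\Pi_\beta\preceq\sigma_\beta^2\Pi_\beta$. Since $x_+^2\le e^{\tau x}$, (F5) gives
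\[
\E\|(L_\beta-\tau\sigma_\beta\Pi_\beta)_+\|^2\le|I_\beta|\,\sigma_\beta^2\,e^{-\tau^2/2}.
\]
Now $H\succeq0$ and $L_\beta\preceq\tau\sigma_\beta\Pi_\beta+(L_\beta-\tau\sigma_\beta\Pi_\beta)_+$. Sum over the blocks, which are orthogonal, and apply Cauchy--Schwarz and \eqref{eq:scales}:
\[
\mu\le C_1\Big(\tau\|\bar H\|+e^{-\tau^2/4}(\E\|H\|^2)^{1/2}\Big).
\]
If $\mu>\delta$, this proves \eqref{eq:key} with $C_0=2C_1^2/\delta^2$. From now on assume that $\mu\le\delta$. The triples $(i,j,l)$ lying in three different blocks then carry at least $1-6\delta$ of $\sum T_{ijl}^2$.

\smallskip
\emph{Step 3: a Cauchy--Schwarz inequality for $H$.}
Let $\Lambda_\beta=\sum_{\beta'>\beta}\Pi_{\beta'}$ and $\bar\Lambda_\beta=I-\Lambda_\beta$. The map
\[
\mathcal N_\beta M=M-\bar\Lambda_\beta M\bar\Lambda_\beta
\]
is an orthogonal projection on matrices. It keeps the entries having at least one index in a block after $I_\beta$. Choose an orthonormal basis $(u_j)_{j\in I_\beta}$ of $\R^{I_\beta}$ that diagonalizes the quadratic form $u\mapsto\|\mathcal N_\beta T(u)\|^2$. Write $\beta(j)$ for the block of $j$, and set
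\[
T_j=T(u_j),\qquad a_j=\|\mathcal N_{\beta(j)}T_j\|\le\sigma_{\beta(j)}.
\]
For a triple in three different blocks, four of the six orderings have the first index in an earlier block than at least one of the others. Hence $\sum_ja_j^2\ge\frac23(1-6\delta)$.

Keep only the $j$ with $a_j\ge\delta\varsigma_{\beta(j)}$. By \eqref{eq:scales} this reduces the sum by at most $\delta^2$. From here on $j$ and $j'$ range over the retained indices, and
\[
0.66\le\nu:=\sum_ja_j^2\le1.
\]
With $\beta=\beta(j)$, define
\[
M_j=\mathcal N_\beta T_j/a_j,\qquad Y_j=\Lambda_\beta T_j(\Lambda_\beta+2\bar\Lambda_\beta)/a_j.
\]
The $M_j$ are symmetric, those of one block are orthonormal, and $(Y_j+Y_j^\top)/2=M_j$. By \eqref{eq:ibp} and the symmetry of $T$ and $Q$,
\[
\E[u_j^\top HY_jZ]=\langle T_j,M_j\rangle=a_j,\qquad
\E[(Y_jZ)^\top H(Y_jZ)]=\langle Q,M_j\otimes M_j\rangle+\langle\bar H,Y_jY_j^\top\rangle.
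\]
Put $G=\sum_ja_jM_j\otimes M_j$ and $B=\sum_ja_jY_jY_j^\top$. Because $H\succeq0$, Cauchy--Schwarz yields
\[
\nu^2=\Big(\sum_ja_j\E[u_j^\top HY_jZ]\Big)^2\le\Big(\sum_ja_ju_j^\top\bar Hu_j\Big)\big(\langle Q,G\rangle+\langle\bar H,B\rangle\big).
\]
The first factor is at most $\sqrt\nu\,\|\bar H\|$. Let $\sym G$ be the average of $G$ over all permutations of its four indices. Then
\begin{equation}\label{eq:cs}
\nu^{3/2}\le\|\bar H\|\big(\|Q\|\,\|\sym G\|+\|\bar H\|\,\|B\|\big).
\end{equation}

\smallskip
\emph{Step 4: the norms of $B$ and $G$.}
We have $a_jY_jY_j^\top\preceq4a_j^{-1}\Lambda_\beta T_j^2\Lambda_\beta$ and $\sum_jT_j^2\preceq S$. Therefore
\[
0\preceq B\preceq\sum_\beta\frac4{\delta\varsigma_\beta}\Lambda_\beta S\Lambda_\beta.
\]
The right side is diagonal. By \eqref{eq:scales}, its $i$th entry is at most $4\delta^{-1}s_i(\eta+\eta^2+\cdots)\le8\delta s_i$. Thus $\|B\|\le8\delta$.

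Next, $\sum_{\beta'>\beta(j)}\sigma_{\beta'}\le2\eta\varsigma_{\beta(j)}\le2\delta a_j$. Bessel's inequality within each block gives
\[
\|G\|^2=\sum_{j,j'}a_ja_{j'}\langle M_j,M_{j'}\rangle^2\le\nu+2\sum_ja_j\sum_{\beta'>\beta(j)}\sigma_{\beta'}\le(1+4\delta)\nu.
\]

\smallskip
\emph{Step 5: the gain from symmetrization.}
There are three ways of splitting four indices into pairs, so
\[
\|\sym G\|^2=\tfrac13\|G\|^2+\tfrac23D,\qquad D=\sum_{j,j'}a_ja_{j'}\tr(M_jM_{j'}M_jM_{j'}).
\]
We show that $D$ is negligible. Let $x_{jj'}=\|T_j\Lambda_{\beta(j)}T_{j'}\|/a_j$. Since
\[
\Lambda_{\beta(j)}S\Lambda_{\beta(j)}\preceq\eta^2\varsigma_{\beta(j)}^2I\preceq\delta^2a_j^2I,
\]
we have $\sum_{j'}x_{jj'}^2\le\delta^2\|T_j\|^2$. Hence $\sum_{j,j'}x_{jj'}^2\le\delta^2$.

The summand of $D$ is symmetric in $j$ and $j'$, so suppose that $\beta(j)\ge\beta(j')$. Split the identity into the projections
\[
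J_0=\Lambda_{\beta(j)},\qquad J_1=\Lambda_{\beta(j')}-\Lambda_{\beta(j)},\qquad J_2=I-\Lambda_{\beta(j')},
\]
and put $y_p=\|T_jJ_pT_{j'}\|$ and $x=x_{jj'}+x_{j'j}$. We claim that
\begin{equation}\label{eq:y}
y_0\le a_jx,\qquad\max(y_0,y_1)\le a_{j'}x.
\end{equation}
The first bound holds by definition. If the blocks coincide, then $y_0=a_{j'}x_{j'j}$ and $y_1=0$. Otherwise $a_j\le\eta\varsigma_{\beta(j')}\le a_{j'}$, and the second bound follows from the triangle inequality.

Inserting these projections between the four factors gives
\[
a_ja_{j'}\tr(M_jM_{j'}M_jM_{j'})=\frac1{a_ja_{j'}}\sum\tr\big(J_{p_1}T_jJ_{p_2}T_{j'}J_{p_3}T_jJ_{p_4}T_{j'}\big).
\]
The sum is over the $(p_1,\dots,p_4)\in\{0,1,2\}^4$ such that
\[
\min(p_1,p_2)=\min(p_3,p_4)=0,\qquad\min(p_2,p_3)\le1,\qquad\min(p_4,p_1)\le1.
\]
By Cauchy--Schwarz, each trace is bounded in absolute value both by $y_{p_1}y_{p_3}$ and by $y_{p_2}y_{p_4}$.

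One of the pairs $(p_1,p_3)$ and $(p_2,p_4)$ has one entry equal to $0$ and the other at most $1$. Indeed, if $p_1=0$, then either $p_3\le1$, or $p_3=2$, which forces $p_4=0$ and $p_2\le1$. If $p_2=0$, then either $p_4\le1$, or $p_4=2$, which forces $p_3=0$ and $p_1\le1$. By \eqref{eq:y}, each trace is therefore at most $a_ja_{j'}x^2$ in absolute value. It follows that
\[
|D|\le81\sum_{j,j'}(x_{jj'}+x_{j'j})^2\le324\,\delta^2.
\]
Consequently $\|\sym G\|^2\le\frac13(1+4\delta)\nu+216\delta^2\le0.34\,\nu$. Divide \eqref{eq:cs} by $\nu^{3/2}$ to obtain
\[
1\le\frac{\sqrt{0.34}}{0.66}\|\bar H\|\,\|Q\|+\frac{8\delta}{0.66^{3/2}}\|\bar H\|^2\le\frac9{10}\|\bar H\|\,\|Q\|+\|\bar H\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
The lower bound in \eqref{eq:bks} is immediate. Write $V_q=V_q(f)$ and $R=R(f)$, and normalize so that $\Var f(Z)=1$.

For $0<t<1$, the function $f_t(x)=\E f(x+\sqrt{1-t}\,Z)$ is smooth and convex. Define
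\[
\varphi(t)=\sum_{q\ge2}q(q-1)t^{q-2}V_q.
\]
The Hermite expansion gives $\varphi^{(i)}(t)=\E\|\nabla^{2+i}f_t(\sqrt t\,Z)\|^2$ for $i\ge0$. If $V_2=0$, the positive semidefinite matrix $\nabla^2f_t(\sqrt t\,Z)$ has mean zero. Then $\varphi\equiv0$ and $R=1$, and there is nothing to prove. So assume that $\varphi(0)=2V_2>0$.

Let $b=1/2$ and $0<t<b$. Conditionally on $Z'$, apply Lemma \ref{lem:key} to $g(z)=f_b(\sqrt t\,Z'+\sqrt{b-t}\,z)$. The mean of its $i$th derivative is $(b-t)^{i/2}\nabla^if_t(\sqrt t\,Z')$. Average over $Z'$, use Cauchy--Schwarz, and divide by $(b-t)^3$:
\[
\varphi'(t)\le\frac9{10}\sqrt{\varphi(t)\varphi''(t)}+\frac{C_0}{b-t}\big(\tau^2\varphi(t)+e^{-\tau^2/2}\varphi(b)\big).
\]
Put $\ell=\log\varphi$ and $y(t)=1+\ell(b)-\ell(t)$. The function $y$ is nonincreasing and at least $1$. The choice $\tau^2=2y(t)$ gives
\begin{equation}\label{eq:ode}
\ell'\le\frac9{10}\sqrt{\ell''+(\ell')^2}+\frac{3C_0\,y}{b-t}.
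\end{equation}

Let $A=120C_0$. We claim that $\ell'(t)\le Ay(t)/(b-t)$ on $(0,b)$. Suppose that this fails at $t_1$, and let $t_2=(t_1+b)/2$. On $[t_1,t_2]$, the last term of \eqref{eq:ode} is less than $\ell'(t_1)/20$. At each point of this interval where $\ell'\ge\ell'(t_1)$, inequality \eqref{eq:ode} thus gives
\[
\ell''\ge\big((0.95/0.9)^2-1\big)(\ell')^2\ge(\ell')^2/10>0.
\]
Hence $\ell'\ge\ell'(t_1)$ and $(1/\ell')'\le-1/10$ on the whole interval. This leads to the contradiction
\[
0<\frac1{\ell'(t_2)}\le\frac{b-t_1}A-\frac{b-t_1}{20}<0.
\]

The claim says that $y'\ge-Ay/(b-t)$, so $y(t)\ge y(0)(1-t/b)^A$. At $t_0=1/(4A)$ we get $y(t_0)\ge y(0)/2$. Since $\varphi(b)\le\max_qq(q-1)2^{2-q}=3$,
\[
\varphi(t_0)\le\sqrt{\exp(1)\,\varphi(0)\varphi(b)}\le5\sqrt{V_2}.
\]
Therefore
\begin{equation}\label{eq:t0}
\sum_{q\ge1}t_0^qV_q\le t_0V_1+t_0^2\varphi(t_0)\le R.
\end{equation}

Let $c=1/\log(1/t_0)<1$. For $\rho\le t_0$, \eqref{eq:bks} follows directly from \eqref{eq:t0}. For $\rho>t_0$, write $\rho=t_0^a$, where $c(1-\rho)\le a\le1$. Jensen's inequality for the probability weights $V_q$ gives $\sum_q\rho^qV_q\le R^a$, which proves \eqref{eq:bks}. Jensen's inequality also bounds the left side of \eqref{eq:t0} below by $t_0^{\sum_qqV_q}$, which proves \eqref{eq:fs}.
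\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sets}]
Put $\Gamma=\E[u(Z)(I-ZZ^\top)]$ and $\kappa=\|\Gamma\|$. Let $v=U_{1/\sqrt2}\,u$, so that the quantity to be bounded is $\Var v$. By (F1), $F=-\log v$ is smooth, even, nonnegative and convex. Since $e^{-x}$ is $1$-Lipschitz on $[0,\infty)$, we have $\Var v\le\Var F$. We shall apply \eqref{eq:fs} to $F$.

Fact (F3), with $p=1/4$ and $q=-1/2$, gives $\E v^{-1/2}\le4$. In particular $\E F^2\le C$. Let $g_x(z)=u((x+z)/\sqrt2)$. Then
\[
\nabla v(x)=\E[g_x(Z)Z],\qquad\nabla^2v(x)=\E[g_x(Z)(ZZ^\top-I)].
\]
Thus $I-\nabla^2F(x)$ is the covariance matrix of the Gaussian law reweighted by $g_x$. Together with (F2), this yields
\begin{equation}\label{eq:F}
0\preceq\nabla^2F\preceq I,\qquad|\nabla F|^2\le2F,\qquad\|\nabla^2F\|\le5v^{-1/4}+2F\le13v^{-1/4}.
\end{equation}

\emph{The second level of $F$.}
Apply (F4) to the density proportional to $e^{-F(z)-|z|^2/2}$ and to the directional derivatives of $F$. These are odd, so they have mean zero. Since $s^2/(1+s)\le s/2$ on $[0,1]$, we obtain $\E[v\,\nabla F\nabla F^\top]\preceq\frac12\E[v\,\nabla^2F]$. On the other hand,
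\[
\tfrac12\Gamma=-\E\nabla^2v=\E[v\,\nabla^2F]-\E[v\,\nabla F\nabla F^\top].
\]
Hence $\E[v\,\nabla^2F]\preceq\Gamma$. For any $s>0$, splitting according to whether $v\ge s$ gives
\[
\|\E\nabla^2F\|\le\kappa/s+13\,\E[v^{-1/4}1\{v<s\}]\le\kappa/s+52s^{1/4}.
\]
Optimizing over $s$, we get $V_2(F)\le C\kappa^{2/5}$. Also $V_1(F)=0$.

\emph{The energy of $F$.}
Let $x=\Var F\le C$. We may assume that $x>0$. On the event $F>2\E F+1$ we have $|\nabla F|^2\le2F\le8(F-\E F)^2$. On its complement, $|\nabla F|^2\le C|\nabla v|^2$. For any $q_0>0$,
\[
\E|\nabla v|^2=\sum_qq2^{-q}V_q(u)\le q_0x+2\cdot2^{-q_0/2}.
\]
Taking $q_0=2\log_2(C/x)$, with $C$ large, gives $\E|\nabla F|^2\le Cx\log(C/x)$.

Inequality \eqref{eq:fs} now yields $\log(x/V_2(F))\le C\log(C/x)$. Therefore $x\le CV_2(F)^c$, and the bound on $V_2(F)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Write $I=I_{\sqrt2\,t_\alpha}$, $\phi_\theta=\phi(\theta+\cdot)$ and $\rho=2^{-1/4}$. Then
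\[
I(\sqrt2\,\theta+z)-\alpha=U_{1/\sqrt2}\,\phi_\theta(z)-\alpha=U_\rho g_\theta(z),\qquad g_\theta:=U_\rho\phi_\theta-\alpha.
\]
Let $\omega^2=\E g_0^2=\sum_{q\ge1}2^{-q/2}V_q(\phi)$, so that $0<\omega\le1/2$. Cauchy--Schwarz and Theorem \ref{thm:sets}, applied to $1-\phi$, give $\omega\le C\kappa^c$. Set $s^*=\alpha+\sqrt\omega$. By Chebyshev's inequality, the level of $\psi^*$ is at most $\omega$.

Fix $\theta$ with $\Delta=\pi(\theta)-\alpha>0$. Let $g_\theta^+$ and $g_\theta^-$ be the positive and negative parts of $g_\theta$. Both are at most $1$, and $\E g_\theta^+\ge\Delta$. The function $1-U_\rho\phi$ is even and log-concave, so $g_0^-$ has symmetric convex superlevel sets. Since $g_\theta=g_0(\cdot+\theta/\rho)$, (F1) gives
\[
\E g_\theta^-\le\E g_0^-\le\omega.
\]
By (F3) with $p=1/10$ and $q=-1/4$,
\[
\E(U_\rho g_\theta^+)^{-1/4}\le\Delta^{-5/2}.
\]
Markov's inequality now bounds the type II error $\beta$ of $\psi^*$ at $\sqrt2\,\theta$:
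\[
\beta\le\PP\big(U_\rho g_\theta^+\le2\sqrt\omega\big)+\PP\big(U_\rho g_\theta^-\ge\sqrt\omega\big)\le(2\sqrt\omega)^{1/4}\Delta^{-5/2}+\sqrt\omega\le3\omega^{1/8}\Delta^{-5/2}.
\]
Hence $\beta\Delta\le\beta^{2/5}\Delta\le2\omega^{1/20}$, which proves (a).

\smallskip
(b) It suffices to prove the bound with $\Gamma$ replaced by a nonzero finite principal submatrix and $\kappa$ by its norm. Draw $\theta$ on the corresponding coordinates from the centered normal law with covariance
\[
\Sigma=s\Gamma/\kappa,\qquad s=\kappa/(2\lambda).
\]
Let $\mathcal L_a$ be the likelihood ratio of $\sqrt a\,\theta+Z$ with respect to $Z$. For $a\le\lambda$,
\[
\E\mathcal L_a(Z)^2=\det(I-a^2\Sigma^2)^{-1/2}\le(1-a^2s^2)^{-1/2}\le2/\sqrt3.
\]
The Hermite expansion of $\mathcal L_1$ begins with $1+\frac12(z^\top\Sigma z-\tr\Sigma)$. Its remainder has variance at most $(1-s^2)^{-1/2}-1-s^2/2\le s^4$. Since $\Var\phi\le1/4$,
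\[
\E\pi(\theta)-\alpha\ge\frac{s\kappa}2-\frac{s^2}2\ge\frac{\kappa^2}{8\lambda}=:\gamma.
\]
The event $\Theta=\{\pi(\theta)-\alpha\ge\gamma/2\}$ therefore has probability at least $\gamma/2$.

If $\psi$ has level at least $\gamma^2/20=\kappa^4/(1280\lambda^2)$, we are done. Otherwise, by Cauchy--Schwarz, its average power at $\sqrt\lambda\,\theta$ given $\Theta$ is at most
\[
\frac2\gamma\,\E[\psi(Z)\mathcal L_\lambda(Z)]\le\frac2\gamma\Big(\frac{\gamma^2}{20}\cdot\frac2{\sqrt3}\Big)^{1/2}<\frac12.
\]
Some point of $\Theta$ then has type II error at least $1/2$, so $\mathcal E_\lambda(\psi)\ge\gamma/4\ge\gamma^2/20$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dich}]
Theorem \ref{thm:main} gives (i)$\Rightarrow$(iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is trivial. Under (iii), Theorem \ref{thm:sets} shows that $V_q(\phi)\to0$ for each $q\ge1$, which implies (iv). Conversely, $\Cov(\phi(Z),\phi(Z_\rho))\ge\rho^2\kappa^2/2$, so (iv) implies (iii).
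\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
Expanding the Gaussian likelihood ratio shows that, for even $S$,
\[
\mathrm{eff}_\theta(S)=\frac{\theta^\top\E[S(Z)(ZZ^\top-I)]\theta}{2\sqrt{\Var S(Z)}}.
\]
By homogeneity, $\Psi=\sqrt2\,U_{1/\sqrt2}N$. The two efficacies are therefore proportional, with
\[
e^{-2}=\frac{\sum_{q\ge2}2^{2-q}V_q(N)}{\Var N(Z)}=4\Corr\big(N(Z),N(Z_{1/2})\big).
\]
Only even $q$ contribute, so $R^2\le e^{-2}\le R^2+(1-R^2)/4$. Theorem \ref{thm:convex} gives the remaining bound and shows that $R>0$. Finally $R<1$, because $N(Z)$ has sub-Gaussian tails and a nonzero element of the second Hermite level does not. Hence $e>1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:super}]
(a) The left side of the condition equals $V_1+2V_2\le2\Var f$, which proves necessity. If $\Var f\ge\epsilon\,\E|\nabla f|^2$ along a subsequence, then \eqref{eq:fs} bounds $R(f)$ away from zero there. So $V_1+V_2$ has the order of $\E|\nabla f|^2$, and the condition fails.

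(b) Normalize so that $\E N(Z)=1$. Euler's identity gives $\E[\nabla N(Z)Z^\top]=I/k$, so $V_2(N)=1/(2k)$. Let $u$ be a unit vector maximizing $N$. Then $L=N(u)$ is the Lipschitz constant of $N$. Write $Z=\xi u+Y$ with $Y\perp u$. The triangle inequality gives
\[
\tfrac12\big(N(Y+\xi u)+N(Y-\xi u)\big)\ge\max\{N(Y),L|\xi|\}.
\]
Using convexity, and then Jensen's inequality with $\E N(Y)\le1$,
\[
\frac1k=\E[\xi\,\partial_uN(Z)]\ge\E[N(Z)-N(Y)]\ge\E(L|\xi|-1)_+\ge\PP(|\xi|\ge2/L).
\]
Hence $L^2\le C/\log k$. With $x=\Var N(Z)$, inequality \eqref{eq:fs} gives $x\log(2kx)\le C/\log k$. So either $x\le k^{-1/2}$ or $x\le C/\log^2k$, and the claim follows in both cases.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
The alternatives are contiguous to the null. By Theorem 3.10.12 of \citet{VW}, $r(\widehat P_1-\widehat P_2)$ converges weakly in $\ell^\infty(\mathcal F)$ to a $P$-Brownian bridge plus the drift $f\mapsto\int fh\,dP$. This proves (a).

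A posterior draw of $P_1$ can be coupled with the Bayesian bootstrap $\sum_iD_i\delta_{X_i}$ so that their expected total variation distance is $O(1/n)$. Here the $X_i$ form the first sample, $D_i=\xi_i/\sum_j\xi_j$, and the $\xi_i$ are independent standard exponentials. The same holds for $P_2$. Consequently, given the data,
\[
r(P_1-P_2)-r(\widehat P_1-\widehat P_2)
\]
converges weakly in probability to a $P$-Brownian bridge \citep{PW,RV}. Contiguity extends this from the null to the alternatives.

The posterior law of $r\,d(P_1,P_2)$ therefore converges in distribution, as a random measure, to the law of $N(X+Z')$ given $X$. Almost surely this law has no atom at a given $t$, because $N(\theta+\sqrt2Z)$ has none. This proves (c).

For (b), note that $rW(s/r)\to w(0)s$ locally uniformly and that $rW(s/r)\le s\sup w$. It thus suffices to show that the posterior moment of order $3/2$ of $r\,d(P_1,P_2)$ is bounded in probability. By contiguity we may work under the null. Since $\E[\xi_i\mid D_1,\dots,D_n]=nD_i$, Jensen's inequality gives
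\[
\E\Big[\Big(\sqrt n\,d\Big(\sum_iD_i\delta_{X_i},P\Big)\Big)^{3/2}\Big]\le\E\sup_{f\in\mathcal F}\Big|\frac1{\sqrt n}\sum_i\xi_i\Big(f(X_i)-\int f\,dP\Big)\Big|^{3/2}.
\]
The right side is bounded, by the multiplier central limit theorem and the convergence of moments of order less than two for Donsker classes \citep[Theorem 2.9.2 and Lemma 2.3.11]{VW}. The second sample is treated in the same way.
\end{proof}

\end{document}
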